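# Distributed Convolutional Sparse Coding on M Workers Takes $M^{1/2\pm o(1)}$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many rounds of communication are needed to compute the convolutional sparse code of a long signal split between $M$ workers. Consecutive segments interact only through a border of the size of one atom, which suggests that the number of rounds should barely depend on $M$. We show that this is false at inverse-polynomial accuracy. For a dictionary of 14 atoms of length polylogarithmic in $M$, every communication-efficient protocol needs $M^{1/2-\delta}$ rounds, for any fixed $\delta>0$. The bound is unconditional, and it allows randomization, unlimited local computation and a central server. An interior point method attains the exponent $1/2$ for every dictionary.

## 1. Communication Limits for Long Signals

Convolutional sparse coding describes a signal as a sum of a few shifted copies of short patterns (Grosse et al., 2007). The code is the solution of a Lasso problem with a banded design. It can be computed by coordinate descent (Kavukcuoglu et al., 2010), by proximal gradient methods (Chalasani et al., 2013) or by ADMM (Bristow et al., 2013).

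For long signals, Moreau, Oudre and Vayatis (2018) introduced DICOD, which gives one segment to each of $M$ workers and exchanges short messages across the borders. Its premise is that the codes of disjoint segments depend weakly on each other. The same premise supports later work on images (Moreau & Gramfort, 2019) and on windowed dictionary learning (Yehya et al., 2025).

The speedup theorem for DICOD counts updates per unit of time. It leaves open how long the workers must interact to reach an accurate solution. With atoms of length $W$ and $P$ channels, each border carries fewer than $PW$ numbers. Two workers therefore finish in a number of rounds that is polynomial in $PW$ and logarithmic in the accuracy. Without the $\ell_1$ penalty, any number of workers can solve the problem by sending one small Schur complement each. It is natural to hope that sparse coding also takes only $\mathrm{poly}(PW,\log M,\log(1/\epsilon))$ rounds.

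In the present paper, we refute this hope and identify the true dependence on $M$, which is $M^{1/2\pm o(1)}$. The lower bound holds with borders of polylogarithmic size, so the number of rounds is exponential in a power of the border size. It cannot be explained by any single border. It comes from a recursive construction that carries a pointer through about $\sqrt M$ private tables, across narrow borders, without the exponential loss of precision that a direct encoding suffers.

Section 2 presents the model and the hard instances. Section 3 states the lower and upper bounds and sketches their proofs. Complete proofs are in the supplementary materials.

## 2. Hard Instances for Distributed Convolutional Sparse Coding

**Notations.** We write $[\![i,j]\!]$ for the integers from $i$ to $j$, and $\mathbf 1_t$ for the unit impulse at time $t$. Signals vanish outside their domain. A *measure* is a nonnegative function $\mu$ on a finite set. Its total mass is $|\mu|$, its restriction to a subset $S$ is $\mu|_S$, and its image under a map $f$ is $f_\#\mu$. The mass away from a point $x$ is
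$$\mathrm{off}_x(\mu)=|\mu|-\mu(x).$$

Subsection 2.1 defines the protocols. Subsection 2.2 encodes narrow linear systems in signals, and Subsection 2.3 builds the systems that we encode. Subsection 2.4 discusses related work.

### 2.1 Protocols for Convolutional Sparse Coding

**Convolutional Sparse Coding.** Let $X$ be a signal of length $T$ with values in $\mathbb R^P$, and let $D_1,\dots,D_K$ be atoms of length $W$. A code $Z$ consists of $K$ scalar signals of length $L=T-W+1$. For $\lambda>0$, the cost to minimize is
$$E(Z)=\frac12\Big\|X-\sum_{k=1}^K Z_k*D_k\Big\|_2^2+\lambda\sum_{k=1}^K\|Z_k\|_1. \tag{1}$$

**Protocols.** The time axis is cut into $M$ consecutive segments $I_1,\dots,I_M$ of equal length, at least $W$. Worker $m$ knows $X$ on $I_m$ and must output $Z$ on $I_m$. The dictionary, the parameters and a random string are public.

In one *round*, each worker sends a binary string to a server, which then replies to each worker. The server has no input, and computation is unlimited. The *volume* of a protocol is the worst-case total number of bits sent by the workers. The protocol has *accuracy* $\epsilon$ on a class of signals if, for each of them, $E(Z)\le\min E+\epsilon$ with probability at least $2/3$.

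The server can forward addressed messages, so the model includes message passing on any network. It also includes asynchronous algorithms, run with all delays equal.

### 2.2 A Universal Dictionary

**Narrow systems.** Consider a system $Az=b$, $z\ge0$, where $A$ has entries in $\{0,\pm1\}$ and $b$ has entries in $\{0,1\}$. The columns are numbered $0,\dots,n-1$, and the last one is zero.

The system has *width* $w$ if each equation is given a track in $[\![0,w-1]\!]$ and an interval of columns containing its nonzero coefficients, so that equations on the same track have disjoint intervals. A solution is *clean* if it has entries in $\{0,1\}$, if $z_{n-1}=0$, and if each row of $Az$ contains at most one term $+1$ and at most one term $-1$.

**Dictionary.** We take $K=14$, $P=9$, $W=w+1$ and $\lambda=1$. The channels are called $\mathsf H,\mathsf V,1,\dots,7$. On the first two channels, the first seven atoms are as follows.

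| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\mathsf H$ | $\mathbf 1_1-\mathbf 1_0$ | $\mathbf 1_1-\mathbf 1_0$ | $\mathbf 1_1-\mathbf 1_0$ | $\mathbf 1_0$ | $-\mathbf 1_0$ | $0$ | $0$ |
| $\mathsf V$ | $\mathbf 1_0$ | $-\mathbf 1_0$ | $0$ | $0$ | $0$ | $\mathbf 1_w-\mathbf 1_0$ | $\mathbf 1_0-\mathbf 1_w$ |

For $k\le7$, both $D_k$ and $D_{k+7}$ equal $\mathbf 1_0$ on channel $k$. All other entries are zero. This dictionary depends only on $W$, and we denote it by $\mathcal D_W$. No two of its shifted atoms are proportional, so it satisfies the coherence hypothesis of Moreau et al. (2018).

**Signal.** Let $T=(n+1)w$, so that $L=nw$. Time $t=iw+p<L$ represents column $i$ and track $p$. Let $c[t]$ be the coefficient of $z_i$ in the equation of track $p$ whose interval contains $i$, or $0$ if there is no such equation. Define switches $U_k[t]\in\{0,1\}$ as follows.

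- $U_1[t]$, $U_2[t]$ and $U_3[t]$ indicate $c[t]=1$, $c[t]=-1$ and $c[t]=0$ respectively.
- $U_4[t]=U_5[t]=1$ exactly when $p=0$.
- $U_6[t]=U_7[t]=1$ exactly when $i$ and $i+1$ lie in the same interval of track $p$.

On channel $k\le 7$, set $X[t]=1+U_k[t]$ for $t<L$. On channel $\mathsf V$, place the right-hand side of each equation at the time given by its track and the last column of its interval. All other entries of $X$ are zero.

Thus $X$ has entries in $\{0,1,2\}$. Once the tracks, the intervals and $b$ are fixed, column $i$ of $A$ affects only the samples $iw,\dots,iw+w-1$.

### 2.3 Relay Trees

**States and sketches.** Fix integers $s\ge2$ and $r\ge1$ and a prime $q$. Set
$$N=q^r,\qquad d=(s+2)r,\qquad J=\Big\lfloor\frac{q}{2500\,d}\Big\rfloor,\qquad \kappa=1+\frac1J,$$
and assume $J\ge10$. Let $\mathbb F\supset\mathbb F_q$ be the field with $N$ elements.

A *state* is an element of $\Omega_\sigma=\mathbb F^\sigma$, with $\sigma\in[\![2,s+2]\!]$. Its last coordinate is its *pointer*, and the others form its *tag*. A map $f:\mathbb F\to\mathbb F$ acts on a state by changing the pointer and keeping the tag.

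A state $y$ consists of at most $d$ elements of $\mathbb F_q$. We read them as the coefficients of a polynomial, and write $y(\xi)$ for its value at $\xi\in\mathbb F_q$. Two distinct states of $\Omega_\sigma$ agree at fewer than $d$ points. The *sketch* of a measure $\mu$ on $\Omega_\sigma$ is
$$\Phi\mu=\big(\mu\{y:\ y(\xi)=c\}\big)_{\xi,c\in\mathbb F_q}\in\mathbb R^{q^2}.$$

**Gadgets.** A *gadget for $f$ on $\Omega_\sigma$* is a rooted tree whose nodes own nonnegative variables and linear equations. The variables of the root determine an input measure $\alpha$ and an output measure $\beta$ on $\Omega_\sigma$. A parent node *links* the gadget from $\mu$ to $\mu'$ by imposing
$$\Phi\alpha=\Phi\mu,\qquad \Phi\beta=\Phi\mu'. \tag{2}$$
These $2q^2$ equations belong to the parent. There are three kinds of nodes.

*Leaf.* Its variables are the values of $\alpha$, and $\beta=f_\#\alpha$. It has no equations.

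*Relay*, for $\sigma\le s+1$ and $f=f_J\circ\dots\circ f_1$. Its variables are the values of $\alpha$ and of measures $\mu_1,\dots,\mu_J$ on $\Omega_{\sigma+1}=\Omega_\sigma\times\mathbb F$. Let $\mu_0$ be the image of $\alpha$ under $y\mapsto(y,\text{pointer of }y)$. The output $\beta$ is the image of $\mu_J$ under $(y,u)\mapsto(\text{tag of }y,u)$.

Fix disjoint sets $\Xi_1,\dots,\Xi_J\subset\mathbb F_q$, each of size $2500d$. For every $j$, every $\xi\in\Xi_j$ and every $c\in\mathbb F_q$, consider the *bucket* $S=\{(y,u):y(\xi)=c\}$. For this bucket the relay has one child, a gadget for $f_j$ on $\Omega_{\sigma+1}$, linked from $\mu_{j-1}|_S$ to $\mu_j|_S$. It also imposes
$$\mu_{j-1}(S)=\mu_0(S),\qquad \mu_j(S)=\mu_0(S), \tag{3}$$
where the first equation is omitted for $j=1$.

*Hash node*, for $\sigma=s+2$. Its variables are the values of $\alpha$ and $\beta$. For $\xi\in\mathbb F_q$, let
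$$H_\xi(y_0,\dots,y_s,u)=(y_0+y_1\xi+\dots+y_s\xi^s,\ u)\in\Omega_2 .$$
For each $\xi$ the node has one child, a gadget for $f$ on $\Omega_2$, linked from $(H_\xi)_\#\alpha$ to $(H_\xi)_\#\beta$.

**Interferences.** The intended solutions are Dirac masses. An approximate solution puts some mass on wrong states, and each sketch equation may multiply this mass by $\kappa$. Over a long chain of links, the resulting error bound is exponential.

A relay prevents this growth. Mass that enters on a wrong state interferes with the correct state only when the two share a bucket. By (3), the mass of each bucket is fixed at the entrance of the relay, and each wrong state shares fewer than $d$ buckets with the correct one. A relay performs $J$ steps with about $J^2$ children, up to powers of $d$, and this gives the exponent $1/2$. Hash nodes shorten the tags, which keeps the number of variables polynomial.

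**The full tree.** Starting from $\Omega_2$, stack $s$ levels of relays and one level of hash nodes. Repeat this pattern $\ell$ times and end with leaves. The resulting *relay tree* has height $h=(s+1)\ell$ and at most $2q^{(2s+1)\ell}$ nodes. It is a gadget for a composition of $R=J^{s\ell}$ given maps: each relay cuts its list of maps into $J$ equal consecutive parts, and each leaf receives a single map.

### 2.4 Discussion

Known polynomial lower bounds on the number of rounds in convex optimization rely on many coupled variables. Nemirovski (1994) and Bubeck et al. (2019) consider parallel queries to one black-box function, and the latter obtain about $\sqrt n$ rounds in dimension $n$. Arjevani & Shamir (2015) bound the rounds of a restricted class of distributed methods, in a dimension larger than the number of rounds. Here the protocol is arbitrary, and polylogarithmically many variables separate the problem at every border.

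For linear programs in low dimension, the round-communication trade-offs of Assadi, Karpov & Zhang (2019) stop at a logarithmic number of rounds. The polynomial pass bound of Assadi, Chen & Khanna (2019) for minimum $s$-$t$ cuts uses exponentially large weights. On the algorithmic side, linear programs of small treewidth can be solved with nearly linear work (Dong, Lee & Ye, 2021). Sums of low-dimensional convex functions can be minimized with nearly linear total communication (Ghadiri et al., 2024). Our result shows that such savings do not extend to the number of rounds.

We use three classical ingredients. The source of hardness is pointer chasing (Nisan & Wigderson, 1993; Yehudayoff, 2020), in the form proved by Mao, Yang & Zhang (2024). The sketch $\Phi$ is the Reed–Solomon matrix of Kautz & Singleton (1964) and DeVore (2007). The upper bound applies the path-following theory of Nesterov & Nemirovski (1994). The contribution is the relay tree and the resulting lower bound for narrow borders.

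## 3. Round Complexity of Convolutional Sparse Coding

**Lower bound.** An accurate code gives an approximate solution of the encoded system, and each worker can read off its own variables.

**Proposition 1.** *Let $X$ encode a system that has a clean solution. If $E(Z)\le\min E+\eta^2/2$ with $0<\eta\le1$, then*
$$z_i=\max\big(0,\ Z_1[iw]+Z_2[iw]+Z_3[iw]\big)$$
*satisfies $\|Az-b\|_\infty\le10T\eta$.*

The proof is in Appendix A. The next proposition is the main step. It shows that a relay tree barely amplifies an input error, whatever the number of maps that it composes.

**Proposition 2.** *Consider a relay tree of height $h$ for a map $f$, and a nonnegative assignment violating each equation by at most $\nu$. For every $x\in\Omega_2$,*
$$\mathrm{off}_{f(x)}(\beta)\le\kappa\,\mathrm{off}_x(\alpha)+q^{h+2}\nu .$$

The proof is in Appendix C.1. Together, these propositions give our main result.

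**Theorem 1.** *For all $\delta\in(0,\frac12)$ and $a\ge2$, there is a constant $C$ with the following property. For every large enough $M$, there are $W\le(\log M)^C$ and $T\le M^C$ such that, for the dictionary $\mathcal D_W$ and $\lambda=1$, every randomized protocol with*

1. *accuracy $M^{-C}$ on the signals of length $T$ with entries in $\{0,1,2\}$, and*
2. *volume at most $M^a$*

*uses at least $M^{1/2-\delta}$ rounds.*

Some limit on the volume is necessary, since otherwise the workers can send the whole signal to the server. The limit here is an arbitrary polynomial in $M$, which is far more than the size of a border. The proof gives $W=(\log M)^{O(1/\delta)}$ and $C=O(a/\delta)$.

**Proof sketch for Theorem 1.** Appendix C.2 contains the full proof. Take $q\approx(\log M)^s$ with $s\approx1/\delta$, and the tallest relay tree with at most $M$ nodes. It composes more than $M^{1/2-\delta}$ maps, which we choose to alternate between two private tables. Give one node to each worker, in depth-first order. The system then has width $O(q^4h)$. By Propositions 1 and 2, an accurate code reveals the final pointer. Pointer chasing requires either about as many rounds as there are maps, or a volume of order $N/R$. ∎

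The proof applies as it stands to approximate feasibility of linear programs of polylogarithmic width whose columns are split into $M$ consecutive blocks.

**Upper bound.** The exponent $1/2$ is attained without any assumption of coherence or sparsity.

**Theorem 2.** *Let $B\ge2$ be a public upper bound on $\|X\|_2$, on $1/\lambda$ and on each $\|D_k\|_2$. Let $0<\epsilon\le1$. There is a deterministic protocol with accuracy $\epsilon$ that uses*
$$O\big(\sqrt{MPW}\,\log(MPWB/\epsilon)\big)$$
*rounds. Each message and each reply has $O\big((PW)^2\log(MPWB/\epsilon)\big)$ bits.*

To compare the two theorems, set $\Gamma=KPW\log(TB/\epsilon)$. Call a family of protocols for problem (1) *communication efficient* if its volume is bounded by a fixed polynomial in $M$ and $\Gamma$.

**Corollary 3.** *A communication-efficient family with $M^\gamma\,\Gamma^{O(1)}$ rounds exists if and only if $\gamma\ge1/2$.*

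**Proof sketch for Theorem 2.** Appendix D contains the full proof, and that of the corollary. Each worker eliminates its own code and keeps a convex function of its two borders. The epigraph of this function has a self-concordant barrier of parameter $O(PW)$, whatever the length of the segment. The server follows the central path of the sum of these barriers, with one round per Newton step. ∎

Long-range messages are needed in Theorem 2. Take three columns per worker, so that $n=3M-1$, and encode the width-2 system $z_0=b$, $z_0=z_{n-2}$. The bit $b$ appears only in the first segment. By Proposition 1, the last worker learns it from any code of accuracy $(50T)^{-2}/2$. A protocol restricted to neighbors, such as DICOD, therefore needs $M-1$ rounds.

## 4. Conclusion

In this work, we showed that communication-efficient convolutional sparse coding on $M$ workers has round exponent exactly $1/2$. Short atoms make each border cheap, but they do not remove the sequential dependence between segments. Up to a factor $M^{o(1)}$, no protocol improves on path following, even for one-dimensional signals.

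The lower bound concerns worst-case signals, long segments and inverse-polynomial accuracy, so it does not contradict the speedups measured on random signals. The upper bound counts communication only, and its local computations are not meant to be practical. Our construction needs $W$ to grow polylogarithmically with $M$, and the case of constant $W$ remains open.

---

# Supplementary Materials

## A. Computation of the Cost (Proposition 1)

Write $\varphi=Z_1+Z_2+Z_3$ and $\psi=Z_6-Z_7$. The reconstruction on the first two channels is
$$\mathsf H[t]=\varphi[t-1]-\varphi[t]+Z_4[t]-Z_5[t],\qquad \mathsf V[t]=Z_1[t]-Z_2[t]+\psi[t-w]-\psi[t].$$
For real numbers $u,u',U$, with $u^-=\max(-u,0)$, we have
$$\tfrac12(1+U-u-u')^2+|u|+|u'|=U+\tfrac12+\tfrac12(U-u-u')^2+2u^-+2u'^- .$$
Apply this on channels $1,\dots,7$, and set $E_0=\sum_{k\le7,\,t<L}(U_k[t]+\frac12)$. Then
$$
\begin{aligned}
E(Z)-E_0={}&\tfrac12\|\mathsf H\|_2^2+\tfrac12\|\mathsf V-X_{\mathsf V}\|_2^2\\
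&+\sum_{k\le7,\,t<L}\Big(\tfrac12\big(U_k[t]-Z_k[t]-Z_{k+7}[t]\big)^2+2Z_k[t]^-+2Z_{k+7}[t]^-\Big).
\end{aligned}\tag{4}
$$

**The minimum is $E_0$.** Let $z^\circ$ be a clean solution, with $z^\circ_{-1}=0$. At time $t=iw+p$, define the code as follows.

- Among $Z_1[t],Z_2[t],Z_3[t]$, the one whose switch is on equals $z_i^\circ$.
- If $p=0$, then $Z_4[t]=z^\circ_i$ and $Z_5[t]=z^\circ_{i-1}$.
- If $U_6[t]=1$, then $Z_6[t]$ and $Z_7[t]$ are the positive and negative parts of the partial sum, up to column $i$, of the equation on track $p$. This sum is in $\{0,\pm1\}$ because $z^\circ$ is clean.

Set the other $Z_k[t]$ with $k\le7$ to zero, and set $Z_{k+7}=U_k-Z_k\ge0$. Every term of (4) vanishes, so $\min E=E_0$.

**Approximate minimizers.** Suppose $E(Z)\le E_0+\eta^2/2$. In (4), each squared scalar has absolute value at most $\eta$, and each coefficient is at least $-\eta$. In particular, $|Z_k[t]|\le2\eta$ whenever $U_k[t]=0$.

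Let $t=iw+p$. If $p\ge1$, switches 4 and 5 are off, so channel $\mathsf H$ gives $|\varphi[t]-\varphi[t-1]|\le5\eta$. Since $\varphi[iw]\ge-3\eta$, it follows that $|\varphi[t]-z_i|\le(5w-2)\eta$.

Two of the switches 1, 2, 3 are off, so $|Z_1[t]-Z_2[t]-c[t]\varphi[t]|\le6\eta$. Hence
$$\big|Z_1[t]-Z_2[t]-c[t]z_i\big|\le(5w+4)\eta .$$

Now sum $\mathsf V[t]-X_{\mathsf V}[t]$ along the track and the interval of one equation. The terms in $\psi$ telescope. Each of the two remaining terms is switched off or has a negative time index, so it is at most $4\eta$ in absolute value. The equation is therefore violated by at most $n(5w+5)\eta+8\eta\le10T\eta$. ∎

## B. Intermediate Results

We first recall the communication bound that we use.

**Theorem B.1** (Mao, Yang & Zhang, 2024, Corollary 1.3). *Alice holds $f_A:[\![1,N]\!]\to[\![1,N]\!]$ and Bob holds $f_B:[\![1,N]\!]\to[\![1,N]\!]$. Set $u_0=1$, $u_j=f_A(u_{j-1})$ for odd $j$, and $u_j=f_B(u_{j-1})$ for even $j$. Every randomized protocol that computes $u_R \bmod 2$ with error at most $1/3$, using at most $R-1$ alternating messages with Alice first, communicates $\Omega(N/R)$ bits.*

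In the rest of this appendix and in Appendix C.1, assignments are nonnegative and violate each equation by at most $\nu$. We will use the inequalities
$$1-d/q\ge1/\kappa,\qquad \kappa^6\le2,\qquad 2500J\le q,$$
which follow from the definition of $J$ and from $J\ge10$.

**Lemma B.2.** *If $\|\Phi\mu-\Phi\mu'\|_\infty\le\nu$, then $\mathrm{off}_x(\mu')\le\kappa\,(\mathrm{off}_x(\mu)+q\nu)$ for every state $x$.*

*Proof.* Define
$$\Theta(\mu)=\frac1q\sum_{\xi}\sum_{c\ne x(\xi)}(\Phi\mu)_{\xi,c}=\sum_y\mu(y)\,\frac{\#\{\xi:y(\xi)\ne x(\xi)\}}{q}.$$
The fraction is $0$ for $y=x$, and it lies in $[1/\kappa,1]$ otherwise. Also $|\Theta(\mu)-\Theta(\mu')|\le q\nu$. Therefore
$$\mathrm{off}_x(\mu')\le\kappa\Theta(\mu')\le\kappa(\Theta(\mu)+q\nu)\le\kappa(\mathrm{off}_x(\mu)+q\nu).\qquad∎$$

Call a gadget for $f$ *$(g,\Lambda)$-faithful* if, for every $\nu\ge0$, every such assignment and every state $x$,
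$$\mathrm{off}_{f(x)}(\beta)\le g\,\mathrm{off}_x(\alpha)+\Lambda\nu .$$
This property is preserved when $g$ or $\Lambda$ increases. A leaf is $(1,0)$-faithful.

**Lemma B.3.** *If a $(g,\Lambda)$-faithful gadget for $f$, with $g\le\kappa^4$, is linked from $\mu$ to $\mu'$, then*
$$\mathrm{off}_{f(x)}(\mu')\le\kappa^2g\,\mathrm{off}_x(\mu)+(2\Lambda+4q)\nu .$$

*Proof.* Apply Lemma B.2 to the first equation of (2), then faithfulness, then Lemma B.2 to the second equation. The coefficient of $\nu$ is $\kappa^2gq+\kappa\Lambda+\kappa q\le2\Lambda+4q$. ∎

**Lemma B.4.** *Each equation of a gadget equates the sums of two disjoint sets of variables. For every state $x$, the gadget has an exact $0/1$ solution in which $\alpha$ and $\beta$ are the unit masses at $x$ and $f(x)$, and each of these sums is $0$ or $1$.*

*Proof.* The first claim is read from (2) and (3). We prove the second by induction, the case of a leaf being immediate.

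At a hash node, take $\alpha$ and $\beta$ as stated, and give child $\xi$ its solution for $H_\xi(x)$. The links hold because $H_\xi$ commutes with $f$.

At a relay, let $u_0$ be the pointer of $x$ and let $u_j=f_j(u_{j-1})$. Take $\mu_j$ to be the unit mass at $(x,u_j)$. For $\xi\in\Xi_j$, give child $(\xi,c)$ its solution for $(x,u_{j-1})$ if $c=x(\xi)$, and the zero solution otherwise. Then (2) and (3) hold. ∎

## C. Proof of the Lower Bound (Theorem 1)

### C.1 Control of the Interferences

**Lemma C.1.** *A relay whose children are $(\kappa^4,\Lambda)$-faithful is $(\kappa,\ q\Lambda+q^2)$-faithful.*

*Proof.* Fix a state $x$ with pointer $u_0$. Let $u_j=f_j(u_{j-1})$ and $x_j=(x,u_j)$. The mass lost by the correct trajectory is
$$\Delta_j=\alpha(x)-\mu_j(x_j).$$
It satisfies $\Delta_0=0$, and it may be negative.

*Choice of buckets.* For $\xi\in\mathbb F_q$, let $o(\xi)=\alpha\{y\ne x:\ y(\xi)=x(\xi)\}$ be the interfering mass. Each $y\ne x$ is counted for fewer than $d$ values of $\xi$, so $\sum_\xi o(\xi)\le d\,\mathrm{off}_x(\alpha)$. Let $\xi_j$ minimize $o$ on $\Xi_j$, and set $o_j=o(\xi_j)$. The sets $\Xi_j$ are disjoint and have size $2500d$, so
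$$\sum_{j=1}^Jo_j\le\frac{\mathrm{off}_x(\alpha)}{2500}. \tag{5}$$

*One step.* Let $S$ be the bucket $(\xi_j,x(\xi_j))$. It contains $x_{j-1}$ and $x_j$, and $\mu_0(S)=\alpha(x)+o_j$. By (3),
$$\mathrm{off}_{x_{j-1}}(\mu_{j-1}|_S)\le\Delta_{j-1}+o_j+\nu,\qquad \mathrm{off}_{x_j}(\mu_j|_S)\ge\Delta_j+o_j-\nu .$$
Apply Lemma B.3 to the child of this bucket, and write $G=\kappa^6\le2$. We obtain
$$\Delta_j\le G\Delta_{j-1}+(G-1)\,o_j+(2\Lambda+5q)\nu. \tag{6}$$
The interfering mass appears on both sides of the link, so only the small factor $G-1$ remains in front of it.

*All steps.* We have $G^J\le e^6<404$ and $1-1/G\le\ln G\le6/J$. Thus $G^{J-1}(G-1)\le2500/J$. Iterating (6) and using (5) gives
$$\Delta_J\le\frac1J\,\mathrm{off}_x(\alpha)+404J(2\Lambda+5q)\nu .$$

*Output.* The $q$ buckets of one point $\xi\in\Xi_J$ partition $\Omega_{\sigma+1}$. Hence (3) gives $|\beta|=|\mu_J|\le|\alpha|+q\nu$. Moreover $\beta(f(x))\ge\mu_J(x_J)=\alpha(x)-\Delta_J$. Therefore
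$$\mathrm{off}_{f(x)}(\beta)\le\mathrm{off}_x(\alpha)+\Delta_J+q\nu\le\kappa\,\mathrm{off}_x(\alpha)+(808J\Lambda+2021Jq)\nu .$$
The result follows from $2500J\le q$. ∎

**Lemma C.2.** *A hash node whose children are $(\kappa,\Lambda)$-faithful is $(\kappa^4,\ q\Lambda+q^2)$-faithful.*

*Proof.* We have $\mathrm{off}_{H_\xi(x)}((H_\xi)_\#\alpha)\le\mathrm{off}_x(\alpha)$. Since $H_\xi$ commutes with $f$, Lemma B.3 gives, for every $\xi$,
$$\beta\{y:\ H_\xi(y)\ne H_\xi(f(x))\}\le\kappa^3\,\mathrm{off}_x(\alpha)+(2\Lambda+4q)\nu .$$
Two distinct states have the same image under $H_\xi$ for at most $s\le d$ values of $\xi$. Indeed, either their pointers differ, or their tags define distinct polynomials of degree at most $s$.

The average of the left-hand side over $\xi$ is thus at least $\mathrm{off}_{f(x)}(\beta)/\kappa$. To conclude, multiply by $\kappa$ and use $\kappa(2\Lambda+4q)\le q\Lambda+q^2$. ∎

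**Proof of Proposition 2.** The children of a hash node are relays or leaves, and those of a relay are relays or hash nodes. Set $\Lambda_0=0$ and $\Lambda_{i+1}=q\Lambda_i+q^2$. By induction on the height $i$, relays are $(\kappa,\Lambda_i)$-faithful and hash nodes are $(\kappa^4,\Lambda_i)$-faithful. The root is a relay, and $\Lambda_h=q^2+\dots+q^{h+1}\le q^{h+2}$. ∎

### C.2 Proof of Theorem 1

Throughout, $M$ is large enough in terms of $a$ and $\delta$.

**Parameters.** Let $s=\lceil1/\delta\rceil$, so that $\frac{s-1}{2s+1}>\frac12-\delta$. Choose a prime $q$ between $(\log M)^s$ and $2(\log M)^s$. Let $r$ be the least integer such that $N=q^r\ge M^{a+2}$. Then $d=O(\log M/\log\log M)$, so
$$J\ge q/\log M\ge q^{1-1/s}\ge10 .$$

Let $\ell$ be the largest integer such that $2q^{(2s+1)\ell}\le M$. The relay tree has at most $M$ nodes, and $q^h\le M$. The number of maps $R=J^{s\ell}$ is at most $\sqrt M$, and
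$$R\ge q^{(s-1)\ell}\ge\Big(\frac{M}{2q^{2s+1}}\Big)^{\frac{s-1}{2s+1}}\ge4M^{1/2-\delta}. \tag{7}$$

**The system.** Identify $\mathbb F$ with $[\![1,N]\!]$, and take an input $(f_A,f_B)$ of Theorem B.1. Build the relay tree for the $R$ maps $f_A,f_B,f_A,\dots$, applied in this order. Let $x\in\Omega_2$ have a fixed tag and pointer $u_0$, so that $f(x)$ has pointer $u_R$. Add to the root the three equations
$$\alpha(x)=1,\qquad \sum_{y\ne x}\alpha(y)=0,\qquad|\beta|=1. \tag{8}$$

**The layout.** List the nodes in depth-first preorder, and give the $m$-th node to worker $m$. A node has at most $(J+1)N^{s+2}\le qN^{s+2}-2$ variables. Append zero columns so that every worker has $qN^{s+2}$ columns, except the last worker, which has one fewer. By Lemma B.4, the system has a clean solution.

The equations of a node involve only its own variables and those of its children. Assign to each of them the interval formed by the columns of the subtree of that node. Nodes of equal depth then have disjoint intervals. A node has at most $q^2(2q^2+2)+3\le3q^4$ equations, and leaves have none. Reserving $3q^4$ tracks for each depth gives the width $w=3q^4h$.

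Encode the system as in Subsection 2.2. Then
$$W=w+1=O\big((\log M)^{4s+1}\big),\qquad T=MqN^{s+2}w=M^{(a+2)(s+2)+1+o(1)},$$
and segment $I_m$ encodes the columns of worker $m$.

The layout does not depend on $(f_A,f_B)$. The only coefficients that do are those of the leaf variables, through $\beta=f_\#\alpha$, and each leaf uses a single map. Each segment therefore depends only on $f_A$, only on $f_B$, or on neither.

**Decoding.** Set $\nu=q^{-h-3}$ and $\eta=\nu/(10T)$. Since $q^h\le M$, we can choose $C=O(a/\delta)$ such that $W\le(\log M)^C$, $T\le M^C$ and $M^{-C}\le\eta^2/2$.

By Proposition 1, a code of accuracy $M^{-C}$ gives a nonnegative assignment with violations at most $\nu$. By (8) and Proposition 2,
$$\mathrm{off}_{f(x)}(\beta)\le(\kappa+q^{h+2})\nu\le\tfrac14,\qquad|\beta|\ge1-\nu>\tfrac34 .$$
Thus $f(x)$ is the unique maximizer of $\beta$. Worker 1 holds the root, so its output determines $u_R$.

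**Simulation.** Suppose that a protocol satisfies conditions 1 and 2 with $\rho<M^{1/2-\delta}$ rounds. Alice simulates the workers whose leaf uses $f_A$, and Bob simulates all the others.

In each round, Alice sends the messages of her workers, and then Bob sends those of his. A string of length $j$ is sent with $2j+1$ bits, so that it is self-delimiting. Both players can then compute the replies of the server. At the end, Bob announces $u_R\bmod2$, which is correct with probability at least $2/3$.

By (7), this takes at most $2\rho+2\le R-1$ messages. It uses $O(M^a+M\rho)=O(M^a)$ bits. Theorem B.1 requires $\Omega(N/R)=\Omega(M^{a+3/2})$ bits, which is a contradiction. ∎

## D. Proof of the Upper Bound (Theorem 2)

If $W=1$ or $M=1$, no communication is needed. Otherwise, let $\tau=P(W-1)$.

**Reduction to the borders.** Let $Z^m$ be the code of worker $m$, and let $Y^m=\sum_kZ^m_k*D_k$. Let $O_m(Z^m)\in\mathbb R^\tau$ be the part of $Y^m$ that overflows into $I_{m+1}$, with $O_M=0$. For $y_1,\dots,y_{M-1}\in\mathbb R^\tau$ and $y_0=y_M=0$, define
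$$F_m(y_{m-1},y_m)=\min_{Z^m}\ \tfrac12\big\|(X-Y^m)|_{I_m}-y_{m-1}\big\|_2^2+\lambda\|Z^m\|_1+3B\,\|y_m-O_m(Z^m)\|_2 ,$$
where $y_{m-1}$ is placed on the first $W-1$ samples of $I_m$. The function $F_m$ is convex and is known to worker $m$. Let $F=\sum_mF_m$.

An optimal code satisfies $\|Z^*\|_1\le E(0)/\lambda\le B^3/2$, so its overflows lie in the cube $\|y\|_\infty\le B^4$. The minimum of $F$ on this cube is therefore at most $\min E\le B^2/2$.

Conversely, suppose $F(y)\le2B^2$, and assemble the local minimizers into a code $Z$. Let $r_m$ be the local residuals, and let $e_m=y_m-O_m(Z^m)$, with $e_0=0$. Then $\|r_m\|_2\le2B$ and $\|e_m\|_2\le2B/3$. The true residual on $I_m$ is $r_m+e_{m-1}$, and
$$\tfrac12\|r_m+e_{m-1}\|_2^2\le\tfrac12\|r_m\|_2^2+3B\|e_{m-1}\|_2 .$$
Hence $E(Z)\le F(y)$. It suffices to minimize $F$ on the cube to within $\epsilon$.

**Barriers.** Taking $Z^m=0$ shows that $0\le F_m\le5\tau B^8$ on the cube. Rescale so that the cube is $\|y\|_\infty\le1$ and $F_m\in[0,1]$. The target accuracy becomes $\epsilon'=\epsilon/(5\tau B^8)$.

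The convex body
$$\{(y_{m-1},y_m,\theta_m):\ \|y_{m-1}\|_\infty\le 1,\ \|y_m\|_\infty\le1,\ F_m\le\theta_m\le3\},$$
with $y_0$ and $y_M$ omitted, has dimension at most $2\tau+1$. It therefore has a self-concordant barrier $\Psi_m$ of parameter at most $2\tau+1$ (Lee & Yue, 2021).

The sum $\Psi=\sum_m\Psi_m$ is a barrier of parameter $\vartheta=M(2\tau+1)$ for a convex body $\mathcal K$ in the variables $v=(y,\theta)$. This body has diameter at most $3\sqrt\vartheta$. It contains the unit ball centered at the point $v_0$ given by $y=0$ and $\theta_m=2$. We must minimize $\langle c,v\rangle=\sum_m\theta_m$ on $\mathcal K$.

Let $\|\cdot\|_v$ be the norm defined by $\nabla^2\Psi(v)$, let $\|\cdot\|_v^*$ be its dual, and set $\mathcal N(v,g)=\|g+\nabla\Psi(v)\|_v^*$. We use the following standard facts (Nesterov, 2004, Chapter 4). Here $v$ is interior to $\mathcal K$, and $t=\|v'-v\|_v$.

1. $\|\nabla\Psi(v)\|^*_v\le\sqrt\vartheta$, and $\langle\nabla\Psi(v),v'-v\rangle\le\vartheta$ for all $v'\in\mathcal K$.
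2. If $t<1$, then $v'$ is interior, and the Hessians at $v$ and $v'$ agree within factors $(1-t)^{\pm2}$. Consequently, $\mathcal N(v',g)\le\big(\mathcal N(v,g)+\frac t{1-t}\big)/(1-t)$.
3. If $v'$ is interior, then $\langle\nabla\Psi(v')-\nabla\Psi(v),v'-v\rangle\ge t^2/(1+t)$.
4. If $\mathcal N(v,g)\le1/4$, a Newton step for $\langle g,\cdot\rangle+\Psi$ gives $\mathcal N\le1/9$.
5. If $\mathcal N(v,\omega c)\le1/4$ with $\omega>0$, then $\langle c,v\rangle$ is within $2\vartheta/\omega$ of its minimum.

By Fact 2 and the diameter bound, $\|g\|_v^*\le3\sqrt\vartheta\,\|g\|_2$. By Fact 1, $\|\nabla\Psi(v_0)\|_2\le\vartheta$.

**Protocol.** The server maintains a pair $(v,g)$ with $\mathcal N(v,g)\le1/8$. It starts from $v_0$ and from a rounded value of $-\nabla\Psi(v_0)$, obtained in a first round. It then changes $g$ according to the following schedule.

- Multiply $g$ by $1-1/(9\sqrt\vartheta)$ repeatedly, until $\|g\|_2\le1/(48\sqrt\vartheta)$.
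- Replace $g$ by the positive multiple $\omega c$ of norm $1/(48\sqrt\vartheta)$.
- Multiply $g$ by $1+1/(9\sqrt\vartheta)$ repeatedly, until $\omega\ge2\vartheta/\epsilon'$.

After a multiplication, $\mathcal N\le\frac18+\frac1{72}+\frac19=\frac14$. After the replacement, $\mathcal N\le\frac18+\frac1{16}+\frac1{16}=\frac14$.

Each change is followed by one round. The workers send $\nabla\Psi_m$ and $\nabla^2\Psi_m$. The server takes a Newton step and returns to each worker its new coordinates. There are $O(\sqrt\vartheta\log(\vartheta/\epsilon'))$ rounds, and Fact 5 gives the accuracy $\epsilon'$.

**Precision.** Throughout the protocol, $\|g\|_2\le(\vartheta/\epsilon')^{O(1)}$. Suppose $\mathcal N(v,g)\le1/4$, take $v'\in\mathcal K$, and let $t=\|v'-v\|_v$. Facts 1 and 3, applied at the midpoint of $v$ and $v'$, give
$$t-2\le\frac{t^2}{2+t}\le2\vartheta-\langle\nabla\Psi(v),v'-v\rangle\le2\vartheta+\frac t4+3\sqrt\vartheta\,\|g\|_2 .$$
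Thus $t\le(\vartheta/\epsilon')^{O(1)}$. Taking $v'=v_0\pm e$ for unit vectors $e$ shows that the eigenvalues of $\nabla^2\Psi(v)$ are at most $(\vartheta/\epsilon')^{O(1)}$. They are also at least $1/(9\vartheta)$.

The local Hessians are positive semidefinite and sum to $\nabla^2\Psi(v)$. Also $\|\nabla\Psi_m\|_2^2\le\vartheta\|\nabla^2\Psi_m\|$. All transmitted numbers are therefore polynomially bounded, and the Newton system is polynomially conditioned. The same Hessian bound holds at the exact Newton iterate $v^+$, by Fact 4.

Rounding the messages and replies to $O(\log(\vartheta/\epsilon'))$ bits per entry thus yields a point within $1/100$ of $v^+$ in the norm $\|\cdot\|_{v^+}$. By Facts 2 and 4, this point satisfies
$$\mathcal N\le\Big(\frac19+\frac1{99}\Big)\frac{100}{99}<\frac18 .$$
The invariant is preserved, and each message or reply has $O(\tau^2)$ entries. ∎

**Proof of Corollary 3.** Since $MW\le T$, Theorem 2 gives a communication-efficient family with $\sqrt M\,\Gamma^{O(1)}$ rounds.

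Conversely, suppose that a family has volume $O((M\Gamma)^{a_0})$, with $a_0\ge1$, and uses $M^\gamma\Gamma^{O(1)}$ rounds, with $\gamma<1/2$. Apply Theorem 1 with $a=a_0+1$ and with $\delta\in(0,\frac12)$ smaller than $\frac12-\gamma$. On its instances we may take $B=6\sqrt T$, so $\Gamma=(\log M)^{O(1)}$. For large $M$, the family then has volume at most $M^a$ and fewer than $M^{1/2-\delta}$ rounds, which contradicts Theorem 1. ∎
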